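# SIDE INFORMATION OF UNKNOWN QUALITY IN COMPRESSIVE SENSING: MEASUREMENT DESIGN AND THE OVERHEAD EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A measurement matrix built from side information is usually tuned to the quality of that information. We ask what it costs not to know the quality. Suppose the side information has $s$ nonzero entries. One matrix, decoded by $\ell_1$-$\ell_1$ minimization, must recover a random signal from noiseless measurements in two scenarios. Either the predicted support is correct, or it contains about $\theta s$ false entries and misses about $\rho s$ true ones. For small $\rho$, each scenario alone can be served with $s$ measurements. We fix $\theta\in(0,1)$, let $s$ grow in proportion to the signal length, and then let $\rho\to0$. In this limit, the best of all matrices serves both scenarios with $s(1+e^{-(\kappa(\theta)+o(1))/\rho})$ measurements, where $\kappa$ is given by a variational formula. The overhead is thus exponentially small but positive, whereas the two-level Gaussian design of Song et al. needs an overhead of order at least $\rho^2s$. We show that $\kappa(\theta)=\theta^2/\pi$ exactly when $\theta\le\sqrt\pi/2$. When the signs are unknown and the magnitudes are generic, the same exponent is optimal over all matrices and all separable convex penalties.

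***Index Terms*—** Compressive sensing, side information, measurement design, $\ell_1$-$\ell_1$ minimization, converse bounds

## 1. INTRODUCTION

When an earlier scan or video frame is available, a Compressive Sensing (CS) system can use it to choose the measurements as well as to reconstruct the signal. Song et al. [1] take independent Gaussian entries, with variance $1$ on the support of the side information and $\varepsilon\le1$ elsewhere, and decode by $\ell_1$-$\ell_1$ minimization [2]. They remark that $\varepsilon$ expresses trust: it should be small for accurate side information and larger otherwise.

The same dilemma arises in weighted $\ell_1$ minimization. Optimal weights are known for Gaussian matrices when the accuracy of the support estimate is given [3, 4]. For uncertain accuracy, there are sufficient conditions and weights suggested by simulation [5, 6]. These works do not determine whether a better matrix could remove the dilemma. In the language of algorithms with predictions [7], we are asking for the best trade-off between consistency and robustness.

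We show that no matrix removes the trade-off, although its cost can be made exponentially smaller than in [1]. In the regime stated below, our construction and our converse have the same exponent. We are not aware of an earlier converse for this problem.

**Problem statement.** Let $w\in\mathbb R^n$ be the side information, with support $T$ of size $s$. After changing the signs of columns, we may assume $w_i>0$ on $T$. Let $N:=n-s=\lfloor\beta s\rfloor$, with $\beta>0$ fixed. The *pattern* of the signal $x^\star$ has three independent parts:

- a set $F\subseteq T$ that contains each index independently with probability $\theta$;
- a uniform vector $\sigma\in\{\pm1\}^T$;
- a vector $\tau\in\{0,\pm1\}^{T^c}$ of i.i.d. symmetric entries, each nonzero with probability $p:=\rho s/N$. Its support is denoted by $R$.

On $F$ we have $x_i^\star=0$. On $T\setminus F$ we have $x^\star_i>0$ and $\operatorname{sign}(x_i^\star-w_i)=\sigma_i$. Off $T$ we have $\operatorname{sign}x_j^\star=\tau_j$. The mismatch parameters of [1] are then $v=|F|\approx\theta s$ and $r=|R|\approx\rho s$. We call this the *mismatched* scenario. In the *accurate* scenario, $F=R=\emptyset$.

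An overhead $\gamma\ge0$ is *achievable* if there are matrices with at most $(1+\gamma)s$ rows for which $\ell_1$-$\ell_1$ minimization has $x^\star$ as its unique solution, with probability tending to $1$ as $s\to\infty$, in both scenarios. We seek the infimum $\gamma^\star(\theta,\rho)$ of the achievable overheads.

We also treat a *support-only* model, in which $\operatorname{sign}x^\star_i=\sigma_i$ on $T\setminus F$. The magnitudes of the nonzero entries are read from a random vector with atomless marginals, independent of the pattern and of the scenario. The decoder minimizes $\sum_if_i(x_i)$ subject to the measurements, where the convex functions $f_i:\mathbb R\to\mathbb R$ are designed together with the matrix. The corresponding infimum is $\gamma^\star_{\rm sep}(\theta,\rho)$.

## 2. BACKGROUND

The $\ell_1$-$\ell_1$ decoder solves
$$\min_x\ \|x\|_1+\|x-w\|_1\quad\text{subject to}\quad Ax=Ax^\star. \tag{1}$$
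Its success depends on $x^\star$ only through the pattern. The subgradients of the objective at $x^\star$ are the vectors whose entries are
$$1+\sigma_i\ \text{ on }T\setminus F,\qquad \text{in }[-2,0]\ \text{ on }F,\qquad 2\tau_j\ \text{ on }R,\qquad \text{in }[-2,2]\ \text{ elsewhere}. \tag{2}$$
If $x^\star$ is a solution, some subgradient lies in the row space of $A$. We call it a *certificate*.

We use two known results on standard Gaussian matrices.

**Theorem 1** (Theorem II and Section 4 in [8])**.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with $0\notin\partial f(z^\star)$. Put $\delta=\mathbb E\operatorname{dist}^2(g,\operatorname{cone}\partial f(z^\star))$, where $g$ is standard Gaussian, and let $\zeta\in(0,1)$. Minimizing $f$ under $m$ standard Gaussian measurements recovers $z^\star$ with probability at most $\zeta$ if $m\le\delta-\sqrt{8n\ln(4/\zeta)}$, and at least $1-\zeta$ if $m\ge\delta+\sqrt{8n\ln(4/\zeta)}$.*

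**Theorem 2** (Lemma 2.1 in [9], with the width estimate in its Section 1.9)**.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $1\le t\le N$, and let $G\in\mathbb R^{k\times N}$ be standard Gaussian with $k\ge C_0t\ln(2N/t)$. With probability at least $1-2e^{-c_0k}$, every $h$ with $\|h\|_1\le\sqrt t\|h\|_2$ satisfies $\|Gh\|_1\ge k\|h\|_2/2$.*

Let $\mathcal L$ be the class of random variables $X$ with characteristic function $e^{-\psi}$, where
$$\psi(\omega)=\frac{\varsigma^2\omega^2}2+\int(1-\cos b\omega)\,\nu(db)$$
and $\nu$ is a finite symmetric measure with bounded support. Such an $X$ is a Gaussian plus an independent compound Poisson variable. Define
$$J(X):=\frac{\varsigma^2}2+\int\ln\cosh b\ \nu(db),\qquad \kappa(\theta):=\sup_{X\in\mathcal L}\ \big\{\theta\,\mathbb E|X|-J(X)\big\}. \tag{3}$$
We will also need the classical identity, valid for any real random variable,
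$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos\omega X}{\omega^2}\,d\omega. \tag{4}$$

## 3. A CS SYSTEM FOR SIDE INFORMATION OF UNKNOWN QUALITY

We describe the design in subsection 3.1 and state the bounds in subsection 3.2. The main bound is proved in subsections 3.3 and 3.4.

### 3.1. Measurement Acquisition and Signal Reconstruction

With the columns ordered as $(T,T^c)$, we measure with
$$A=\begin{pmatrix}\mathrm{Id}_s&2B\\ \mathbf 1^{\mathsf T}&0\\ 0&G\end{pmatrix} \tag{5}$$
and reconstruct by (1). Here $G\in\mathbb R^{d\times N}$ is standard Gaussian, and $d$ is chosen in subsection 3.3. Each predicted entry has its own measurement, which also carries a faint sketch of the unpredicted entries. When the predicted entry is zero, that measurement becomes available for finding missed entries. The row of ones, a device familiar from nonnegative recovery [10], recentres the subgradients (2).

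To define $B$, fix $X\in\mathcal L$ with $\theta\mathbb E|X|>J:=J(X)$, and a small $\alpha>0$. Split $T=T_1\cup T_2$ with $|T_2|=\lceil\alpha s\rceil$, and put
$$\xi:=(1-\alpha)\,\theta\,\mathbb E|X|/\rho .$$
For $i\in T_1$ and $j\notin T$, draw i.i.d. variables $Y_{ij}$ with characteristic function $e^{-\psi/(\rho s)}$. Column $j$ is *kept* if
$$\sum_{i\in T_1}\ln\cosh Y_{ij}\le (J+\alpha)/\rho. \tag{6}$$
For $i\in T_1$, set $B_{ij}=Y_{ij}/\xi$ in kept columns and $B_{ij}=0$ in the others. For $i\in T_2$, draw $B_{ij}\sim\mathcal N(0,\rho/s)$ independently.

In the support-only model we replace $2B$ by $B$, omit the row of ones, and decode by Basis Pursuit, that is, $f_i=|\cdot|$.

### 3.2. Theoretical Bounds

**Proposition 1.** *Fix $\beta>0$ and $\theta\in(0,1)$. Then*
$$\lim_{\rho\to0}\rho\ln\frac1{\gamma^\star(\theta,\rho)}=\lim_{\rho\to0}\rho\ln\frac1{\gamma^\star_{\rm sep}(\theta,\rho)}=\kappa(\theta).$$
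*The designs of subsection 3.1 come arbitrarily close to this exponent.*

**Proposition 2.** *For $0<\theta\le\sqrt\pi/2$, we have $\kappa(\theta)=\theta^2/\pi$, and a Gaussian $X$ attains (3). For $\sqrt\pi/2<\theta\le1$, we have $\theta^2/\pi<\kappa(\theta)\le\theta^2\kappa(1)$, where*
$$\kappa(1)=\ln2-2\int_0^\infty\frac{\ln\cosh b}{b\,(e^{2b}-1)}\,db .$$

**Proposition 3.** *Let $0<\rho<\min\{1,\beta\}$. If the two-level Gaussian design of [1] achieves overhead $\gamma$, with any choice of $\varepsilon=\varepsilon(s)\in(0,1]$, then $\gamma\ge\min\{\beta/10,\ \rho^2/7\}$.*

**Remark 1.** In the parameters of [1], for fixed $v/s\le\sqrt\pi/2\approx0.886$ and in the above order of limits, the optimal number of measurements is
$$m=s+s\exp\Big(-(1+o(1))\frac{v^2}{\pi rs}\Big).$$
For small $\rho$, either scenario alone needs at most $s$ measurements (subsection 4.2). The second term is therefore entirely the cost of not knowing the quality.

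**Remark 2.** When $v/s$ exceeds $\sqrt\pi/2$, adding sparse larger entries to a Gaussian $B$ strictly improves the exponent. The gain is small: numerically $\kappa(1)\approx0.321$, against $1/\pi\approx0.318$.

**Remark 3.** The converse concerns a single convex program. It does not cover a decoder that solves several programs and selects one answer.

### 3.3. Proof of Proposition 1: achievability

We take $\rho$ small and then $s$ large. Implied constants may depend on $\beta,\theta,X,\alpha$, but not on $\rho$ or $s$. The abbreviation w.h.p. means with probability tending to $1$ as $s\to\infty$.

**Null space condition.** The null vectors of (5) are $(-2Bh,h)$ with $Gh=0$ and $\mathbf 1^{\mathsf T}Bh=0$. By (2) and the last identity, the directional derivative of the objective along such a vector is $2\Delta(h)$, where
$$\Delta(h)=\|(Bh)_F\|_1-\langle\mu,Bh\rangle+\langle\tau,h\rangle+\|h_{R^c}\|_1 .$$
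Here $\mu_i=\sigma_i$ on $T\setminus F$ and $\mu_i=-2$ on $F$. For Basis Pursuit the derivative is $\Delta(h)$ with $\mu_i=0$ on $F$, and the proof is identical. It suffices to show that $\Delta(h)>0$ for every nonzero $h\in\ker G$.

**Accurate scenario.** Let $y=B^{\mathsf T}\sigma$. Given $\sigma$, its entries are i.i.d. and symmetric. Conditioning on the magnitudes $|Y_{ij}|$ and using (6) gives
$$\mathbb Ee^{\xi y_j}\le\exp\big((J+\alpha)/\rho+\alpha\rho\xi^2\big).$$
Put $e_j=(|y_j|-1+\alpha)_+$. Since $z^2$ and $z^4$ are at most $e^{\xi z}$ for $z\ge0$ and $\xi\ge4$, both $\mathbb Ee_j^2$ and $\mathbb Ee_j^4$ are at most
$$q_0:=2\exp\big(-(1-\alpha)\xi+(J+\alpha)/\rho+\alpha\rho\xi^2\big)\le2\exp\Big(-\frac{\theta\mathbb E|X|-J-C_X\alpha}{\rho}\Big),$$
where $C_X$ depends only on $X$. We take $\alpha$ so small that the last numerator is positive. By Chebyshev's inequality, $\|e\|_2^2\le2q_0N$ w.h.p.

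Now $\Delta(h)\ge\alpha\|h\|_1-\|e\|_2\|h\|_2$. Hence $\Delta(h)\le0$ forces $\|h\|_1\le\sqrt t\|h\|_2$, with $t=2q_0N/\alpha^2$. Choose $d=\lceil C_0t\ln(2N/t)\rceil$. By Theorem 2, w.h.p. no such nonzero $h$ lies in $\ker G$. The overhead is $O(q_0\ln(1/q_0))$.

**Mismatched scenario.** Fix a typical pattern, so that $|R|\sim\rho s$, $|F\cap T_1|\sim\theta(1-\alpha)s$ and $|F\cap T_2|\sim\theta\alpha s$. Let $\lambda_i=\operatorname{sign}(Y\tau)_i$ on $F\cap T_1$, and $\lambda_i=0$ elsewhere. Redefine $y=B^{\mathsf T}(\lambda+\mu)$, and let $e_j=|y_j-\tau_j|$ on $R$ and $e_j=(|y_j|-\frac12)_+$ off $R$. Since $\|(Bh)_{F\cap T_1}\|_1\ge-\langle\lambda,Bh\rangle$,
$$\Delta(h)\ge\|(Bh)_{F\cap T_2}\|_1+\tfrac12\|h_{R^c}\|_1-\|e\|_2\|h\|_2. \tag{7}$$
We claim that $\|e\|_2^2=O(\rho^2s)$ w.h.p.

The second and fourth moments of $Y_{ij}$ are $O(1/(\rho s))$. It follows that
$$\mathbb E(B^{\mathsf T}c)_j^4=O(\rho^2)\quad\text{for every fixed }c\text{ with }\|c\|_\infty\le3. \tag{8}$$
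The columns outside $R$ are independent of $\lambda$, and there $e_j\le\min\{|y_j|,y_j^2\}$. By (8) and Chebyshev's inequality, they contribute $O(\rho^2s)$ to $\|e\|_2^2$ w.h.p.

For $j\in R$,
$$e_j\le\big|\xi^{-1}\tau_j(Y^{\mathsf T}\lambda)_j-1\big|+1_{\{j\text{ not kept}\}}+|(B^{\mathsf T}\mu)_j|. \tag{9}$$
The inequalities $\cosh(x+b)\cosh(x-b)\le\cosh^2x\cosh^2b$ and $\ln\cosh b\le b^2/2$ give $\mathbb E\ln\cosh Y_{ij}\le J/(\rho s)$. The sum in (6) has variance $O(1/\rho)$, so a column fails (6) with probability $O(\rho)$. The last two terms of (9) are thus independent across $j$, with second moments $O(\rho)$ and bounded fourth moments. They contribute $O(\rho|R|)$ w.h.p.

For the first term of (9), consider the i.i.d. vectors $Z_i=(\lambda_i\tau_jY_{ij})_{j\in R}$, for $i\in F\cap T_1$. The entries of $Z_i$ are exchangeable and sum to $|(Y\tau)_i|$, whose mean tends to $\mathbb E|X|$. Therefore $\mathbb E\sum_iZ_i=(1+o(1))\xi\mathbf 1$.

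We also have $\mathbb E\|Z_i\|_2^4=O(1)$ and $\operatorname{Var}\langle\mathbf 1,Z_i\rangle=O(1)$. By exchangeability, all eigenvalues of $\operatorname{Cov}Z_i$ are $O(1/|R|)$. So $\|\sum_i(Z_i-\mathbb EZ_i)\|_2^2$ has mean $O(s)$ and variance at most
$$s\,\mathbb E\|Z_i-\mathbb EZ_i\|_2^4+2s^2\|\operatorname{Cov}Z_i\|_{\rm F}^2=O(s/\rho).$$
The first term of (9) therefore contributes $O(s/\xi^2)+o(s)=O(\rho^2s)$ w.h.p. This proves the claim.

Suppose now that $h\ne0$ and $\Delta(h)\le0$. By (7),
$$\|h\|_1\le\big(\sqrt{|R|}+2\|e\|_2\big)\|h\|_2\le2\sqrt{\rho s}\,\|h\|_2 .$$
For small $\rho$, Theorem 2 applies with $t=4\rho s$ to the rows in $F\cap T_2$. W.h.p. it gives $\|(Bh)_{F\cap T_2}\|_1\ge\frac14\theta\alpha\sqrt{\rho s}\,\|h\|_2$ for all such $h$. This exceeds $\|e\|_2\|h\|_2=O(\rho\sqrt s)\|h\|_2$, so (7) gives $\Delta(h)>0$, a contradiction.

By averaging, one realization of $A$ works in both scenarios. Hence the lower limits in Proposition 1 are at least $\theta\mathbb E|X|-J-C_X\alpha$. Letting $\alpha\to0$ and optimizing over $X$ gives $\kappa(\theta)$.

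### 3.4. Proof of Proposition 1: converse

The idea is as follows. If a missed entry $j$ can be recovered, then a fraction of roughly $e^{-\kappa/\rho}$ of the accurate patterns push the certificate out of range at $j$. Only the $m-s$ spare rows can correct this, and a rank bound counts how many are needed.

Let $A$ be any matrix with $m$ rows that succeeds w.h.p. in both scenarios. Fix $\eta\in(0,1)$ with $\theta':=(1+2\eta)\theta<1$, and write $\kappa'=\kappa(\theta')$. By Proposition 2, whose proof is independent of this one, $0<\kappa'<\infty$. Again $\rho$ is small and then $s$ is large. Implied constants depend only on $\beta,\theta,\eta$.

**Symmetrized certificates.** Let $V$ be the row space of $A$, with the coordinates off $T$ divided by $2$. Choose one certificate for each recovered pattern, and regard it as an element of $V$.

Let $\Omega$ be the set of $\sigma$ such that both $\sigma$ and $-\sigma$ are recovered in the accurate scenario. On $\Omega$, let $u(\sigma)\in V$ be half the difference of their certificates, and put $u=0$ off $\Omega$. By (2),
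$$u\text{ is odd},\qquad u_T=\sigma1_\Omega,\qquad\|u\|_\infty\le1 .$$
Similarly, let $U\in V$ be half the difference of the certificates of $(F,\sigma,\tau)$ and $(F,\sigma,-\tau)$ when both are recovered, and $U=0$ otherwise. Then $\|U\|_\infty\le1$ and $U$ vanishes on $T\setminus F$. Moreover, $U_R=\tau_R$ w.h.p.

For a unit vector $y$, we have $\mathbb E[\langle y,\sigma\rangle^21_{\Omega^c}]\le\sqrt{3\,\mathbb P(\Omega^c)}\to0$. Thus $S:=\mathbb E[\sigma\sigma^{\mathsf T}1_\Omega]\succeq\frac12\mathrm{Id}$. In particular $V$ projects onto $\mathbb R^T$, so
$$\dim V_0\le m-s,\qquad\text{where } V_0:=\{z\in V:z_T=0\}. \tag{10}$$

**An entropy bound for each row.** Let $M$ be the $n\times N$ matrix with columns $M_j=(1+\eta)\mathbb E[\tau_jU]/p\in V$, for $j\notin T$. Let $a$ be its block of rows in $T$. Then $|a_{ij}|\le(1+\eta)\theta$, and $M_{jj}\ge1+\eta-o(1)$ uniformly in $j$. The variables $\tau_j/\sqrt p$ are orthonormal, so by Bessel's inequality each row of $M$ has squared norm $O(1/\rho)$.

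Define
$$I(x):=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]\ge x^2/2 .$$
Then $I'=\operatorname{artanh}$, and $I(x)=tx-\ln\cosh t$ at $t=\operatorname{artanh}x$. We claim that
$$p\sum_jI(a_{ij})\le\kappa'\qquad\text{for every }i\in T. \tag{11}$$
This is an entropic counterpart, for sparse inputs, of the $2/\pi$ bound on level-one Fourier weight [11].

To prove (11), put $t_j=\operatorname{artanh}a_{ij}$. Let $X\in\mathcal L$ have $\varsigma=0$ and $\nu=\frac p2\sum_j(\delta_{t_j}+\delta_{-t_j})$. With $c=-\ln(1-2p)/(2p)=1+O(\rho)$, concavity of the logarithm gives
$$\mathbb E\cos(\omega\langle t,\tau\rangle)=\prod_j\big(1-p(1-\cos t_j\omega)\big)\ge e^{-c\psi(\omega)} .$$
Since $c\ge1$, we have $1-e^{-c\psi}\le c(1-e^{-\psi})$, and (4) yields $\mathbb E|\langle t,\tau\rangle|\le c\,\mathbb E|X|$. Also $|U_i|\le1_{\{i\in F\}}$, and $F$ is independent of $\tau$. Therefore
$$p\sum_jI(a_{ij})=(1+\eta)\mathbb E[U_i\langle t,\tau\rangle]-J(X)\le\theta'\,\mathbb E|X|-J(X)\le\kappa'.$$
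Summing (11) over $i$ shows that the average over $j$ of $\sum_iI(a_{ij})$ is at most $\kappa'/\rho$.

**Removing directions shared by many columns.** Let $Q$ be the orthogonal projection onto the right singular vectors of $a$ with singular value above $\rho^{-3}$. Put $M'=M-MQ$ and $a'=a-aQ$. The columns of $M'$ lie in $V$, its rows have squared norm $O(1/\rho)$, and $\|a'\|_{\rm op}\le\rho^{-3}$.

We have $\operatorname{tr}Q\le\rho^6\|a\|_{\rm F}^2=O(\rho^5N)$. So $Q_{jj}\le\rho^2$ for all but $O(\rho^3N)$ indices. For such $j$, every entry in column $j$ of $MQ$ is $O(\sqrt\rho)$, by Cauchy–Schwarz. In particular $|a'_{ij}|\le\theta'$.

Convexity gives $I(a'_{ij})\le I(a_{ij})-(aQ)_{ij}\operatorname{artanh}a'_{ij}$. The columns of $a'$ are orthogonal to those of $aQ$, and $\operatorname{artanh}x=x+O(x^2)$ for $|x|\le\theta'$. Summing over $i$, and using $\|a'_j\|_2\le\|a_j\|_2$, we obtain
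$$D_j:=\sum_iI(a'_{ij})\le\sum_iI(a_{ij})+O(\sqrt\rho)\|a'_j\|_2^2\le(1+O(\sqrt\rho))\sum_iI(a_{ij}).$$
By Markov's inequality, there is a set $K\subseteq T^c$ with $|K|\ge\eta N/3$ such that, for $j\in K$,
$$D_j\le(1+2\eta)\kappa'/\rho,\qquad\max_i|a'_{ij}|\le\theta',\qquad M'_{jj}\ge1+\eta/2. \tag{12}$$

**Tilting the accurate scenario.** Put $q=\exp(-(1+3\eta)\kappa'/\rho)$. For $j\in K$ define
$$L_j(\sigma)=\prod_i(1+a'_{ij}\sigma_i),\qquad W_j=\frac{L_j}{1+qL_j}.$$
Let $\mathbb E_j$ denote expectation under the density $L_j$. Under this density the $\sigma_i$ are independent with means $a'_{ij}$. Writing $t_{ij}=\operatorname{artanh}a'_{ij}$, the variable $\ln L_j=\text{const}+\sum_it_{ij}\sigma_i$ has mean $D_j$ and variance $O(1/\rho)$.

By (12) and Chebyshev's inequality, $\mathbb E_j[qL_j/(1+qL_j)]=O(\rho)$. Hence $\chi_j:=1-1_\Omega/(1+qL_j)\in[0,1]$ satisfies
$$\mathbb E_j\chi_j\le O(\rho)+\mathbb P(\Omega^c)/q=O(\rho).$$
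Define the error vector
$$\zeta_j:=a'_j-\mathbb E[W_j\sigma1_\Omega]=a'_j\,\mathbb E_j\chi_j+\mathbb E_j[\chi_j(\sigma-a'_j)].$$
Since $\|a'_j\|_2=O(\rho^{-1/2})$, Cauchy–Schwarz in each direction gives $\|\zeta_j\|_2=O(\sqrt\rho)$. The corrected weights $\widetilde W_j:=W_j+\langle S^{-1}\zeta_j,\sigma\rangle$ therefore satisfy
$$\mathbb E[\widetilde W_j\sigma1_\Omega]=a'_j,\qquad\mathbb E|\widetilde W_j|\le1+O(\sqrt\rho). \tag{13}$$

**Covariance of the weights.** We show that
$$\operatorname{Var}\langle z,\widetilde W\rangle=O(\rho^{-6}/q)\,\|z\|_2^2\qquad\text{for all }z\in\mathbb R^K. \tag{14}$$
Write $W_j=\Phi(\ln L_j)$, with $\Phi(x)=e^x/(1+qe^x)$. This function satisfies $|\Phi'|,|\Phi''|\le\Phi$ and $\Phi(x+y)\le e^{|y|}\Phi(x)$. Since the $t_{ij}$ are bounded, flipping $\sigma_i$ changes $W_j$ by
$$-2\sigma_it_{ij}\Phi'(\ln L_j)+O(t_{ij}^2W_j).$$
The $T\times K$ matrices $(t_{ij}^2)$ and $(|t_{ij}-a'_{ij}|)$ have row and column sums $O(1/\rho)$. By Schur's test, their operator norms are $O(1/\rho)$. In particular $\|(t_{ij})\|_{\rm op}=O(\rho^{-3})$. The Poincaré inequality on the cube now gives
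$$\operatorname{Var}\langle z,W\rangle\le O(\rho^{-6})\sum_jz_j^2\,\mathbb EW_j^2\le O(\rho^{-6}/q)\|z\|_2^2,$$
because $W_j^2\le L_j/q$.

For a unit vector $y$, the variable $\langle y,\sigma\rangle1_\Omega$ has mean zero and variance at most $1$. The last bound thus shows that the matrix with columns $\mathbb E[W_j\sigma1_\Omega]$ has operator norm $O(\rho^{-3}/\sqrt q)$. The same then holds for the matrix with columns $\zeta_j$, and (14) follows.

**The rank bound.** By (13), the vectors $M'_j-\mathbb E[\widetilde W_ju]$, for $j\in K$, lie in $V_0$. Let $H$ be the $K\times K$ matrix whose columns are their restrictions to $K$. By (12) and (13), $H_{jj}\ge\eta/4$.

Each coordinate $u_l$ has mean zero and satisfies $|u_l|\le1$. So (14) gives $\sum_j(\mathbb E[\widetilde W_ju_l])^2=O(\rho^{-6}/q)$, and hence $\|H\|_{\rm F}^2=O(|K|\rho^{-6}/q)$. By (10) and the standard trace bound on rank (see, e.g., [12]),
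$$m-s\ge\operatorname{rank}H\ge\frac{(\operatorname{tr}H)^2}{\|H\|_{\rm F}^2}\ge c_1\rho^6qN,$$
where $c_1>0$ depends only on $\beta,\theta,\eta$.

Thus $\limsup_{\rho\to0}\rho\ln(1/\gamma^\star)\le(1+3\eta)\kappa(\theta')$. The function $\kappa$ is convex and finite on $[0,1]$, so it is continuous at $\theta$. Letting $\eta\to0$ proves the converse for (1).

**Separable penalties.** By averaging, fix magnitudes $b_i>0$ for which both conditional failure probabilities tend to zero. We may also require that $\pm b_i$ is neither a kink of $f_i$ nor an endpoint of a maximal nontrivial interval on which $f_i$ is affine. This excludes only countably many values of each $b_i$.

Put $k_i=(f_i'(b_i)-f_i'(-b_i))/2\ge0$, and note that $\partial f_i(0)\subseteq[f_i'(-b_i),f_i'(b_i)]$. Define $V$ from the row space by dividing coordinate $i$ by $k_i$ whenever $k_i>0$. On these coordinates $u$ and $U$ have the same properties as before. They vanish on $E:=\{i:k_i=0\}$.

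Let $h\in\ker A$ be supported on $T\cup E$. Orthogonality to the certificates gives $\sum_{i\in T}k_i\sigma_ih_i=0$ for all $\sigma\in\Omega$, so $h$ is supported on $E$. The objective is then affine along $h$ near $x^\star$, and uniqueness forces $h=0$. Hence $V$ projects onto $\mathbb R^{T\cup E}$. This gives (10), as well as $|E\setminus T|\le m-s$.

If $m-s>\rho N$, there is nothing to prove. Otherwise we exclude $E$ when choosing $K$. The rest of the proof is unchanged, since both $a'$ and $u$ vanish in the rows $T\cap E$. ∎

## 4. EVALUATION OF THE BOUNDS

### 4.1. Proof of Proposition 2

Let $X_0$ be symmetric and infinitely divisible, with integrable characteristic function $e^{-\psi_0}$ and density $\varphi$. Define
$$\Lambda(b)=\frac2\pi\int_0^\infty e^{-\psi_0(\omega)}\frac{1-\cos b\omega}{\omega^2}\,d\omega,\qquad J_0(X)=\varsigma^2\varphi(0)+\int\Lambda\,d\nu .$$
Then $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''=2\varphi$. Inserting the tangent inequality $1-e^{-\psi}\le1-e^{-\psi_0}+e^{-\psi_0}(\psi-\psi_0)$ into (4) gives
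$$\mathbb E|X|\le\mathbb E|X_0|+J_0(X)-J_0(X_0).$$
Suppose that $2\theta\varphi\le\operatorname{sech}^2$. Integrating twice gives $\theta\Lambda\le\ln\cosh$, so $\theta J_0\le J$ and
$$\kappa(\theta)\le\theta\,\mathbb E|X_0|-\theta J_0(X_0). \tag{15}$$

**The Gaussian range.** Take $X_0\sim\mathcal N(0,2\theta^2/\pi)$. Its value in (3) is $\theta^2/\pi$. Moreover $2\theta\varphi(b)=e^{-\pi b^2/(4\theta^2)}$, so $\theta J_0(X_0)=J(X_0)$. If $\theta^2\le\pi/4$, then $2\theta\varphi(b)\le e^{-b^2}\le\operatorname{sech}^2b$, and (15) gives $\kappa(\theta)=\theta^2/\pi$.

If $\theta^2>\pi/4$, Taylor expansion gives $\theta\Lambda(b)>\ln\cosh b$ for some small $b>0$. Add symmetric jumps $\pm b$ to $X_0$. By (4), the derivative of the objective in (3) with respect to their intensity, at zero, is $\theta\Lambda(b)-\ln\cosh b>0$. Hence $\kappa(\theta)>\theta^2/\pi$.

**The logistic endpoint.** For $\theta=1$, take the logistic density $\varphi=\frac12\operatorname{sech}^2$. Then $\mathbb E|X_0|=\ln2$ and $J_0=J$. The characteristic function is
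$$\frac{\pi\omega/2}{\sinh(\pi\omega/2)}=\prod_{k\ge1}\Big(1+\frac{\omega^2}{4k^2}\Big)^{-1}.$$
So $X_0$ is infinitely divisible, with no Gaussian part and with Lévy density
$$\sum_{k\ge1}\frac{e^{-2k|b|}}{|b|}=\frac1{|b|(e^{2|b|}-1)}.$$
Now (15) bounds $\kappa(1)$ by the stated value. Restricting the Lévy measure to $1/\ell\le|b|\le\ell$ gives members of $\mathcal L$ whose values converge to it, by monotone convergence.

Finally, $b^{-2}\ln\cosh b$ decreases in $|b|$, so $J(\theta X)\ge\theta^2J(X)$. Substituting $\theta X$ for $X$ in (3) gives $\kappa(\theta)\le\theta^2\kappa(1)$. ∎

### 4.2. Proof of Proposition 3

As in [1], rescale the variables so that the matrix is standard Gaussian. This multiplies the entries of (2) off $T$ by $1/\sqrt\varepsilon$. Let $D(t)$ be the squared distance from a standard Gaussian vector $g$ to $t/2$ times the resulting subdifferential. Theorem 1 requires $\mathbb E\inf_{t\ge0}D(t)\le m+o(s)$ for typical patterns in both scenarios. The following estimates hold w.h.p., simultaneously for all $t\ge0$, by the law of large numbers.

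In the accurate scenario, about half of the scaled subgradient entries on $T$ equal $t$, and the others are zero. They contribute at least $s(1+t^2/3-o(1))$ to $D(t)$. If $t\le\sqrt\varepsilon$, the entries off $T$ contribute at least $\sum_j(|g_j|-1)_+^2\ge N/10$. So $\gamma<\beta/10$ implies $\varepsilon\le3\gamma+o(1)$.

In the mismatched scenario, each coordinate of $T$ contributes at least $g_i^2-2t|g_i|$. Each coordinate of $R$ contributes $(g_j-\tau_jt/\sqrt\varepsilon)^2$. Hence
$$\frac{D(t)}s\ge1-2t+\rho+\frac{\rho t^2}{2\varepsilon}-o(1)\ge1+\rho-\frac{2\varepsilon}\rho-o(1).$$
Together these give $\gamma\ge\rho-6\gamma/\rho$, so $\gamma\ge\rho^2/(6+\rho)\ge\rho^2/7$. ∎

**Known quality.** We finally justify the comparison in Remark 1. The accurate scenario alone is served by $A=(\mathrm{Id}_s\ \ 0)$. For the mismatched scenario alone, put $t'=t/\sqrt\varepsilon$. For typical patterns, $\mathbb ED(t)/s$ converges to
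$$(1-\theta)\Big(1+\frac{t^2}2\Big)+\theta\Big(\frac12+\mathbb E(g_1-t)_+^2\Big)+\rho(1+t'^2)+(\beta-\rho)\,\mathbb E(|g_1|-t')_+^2 .$$
The first two terms sum to $1-\theta\sqrt{2/\pi}\,t+O(t^2)$. Taking $t$ small, then $t'$ large, and then $\rho$ small makes the total less than $1$. By Theorem 1, fewer than $s$ measurements suffice.

## 5. CONCLUSIONS

The trade-off in trust noted in [1] persists for every measurement matrix, but most of its cost comes from the two-level Gaussian design. For noiseless measurements, proportional dimensions and a fixed fraction $\theta\in(0,1)$ of false entries, the optimal overhead is $\exp(-(\kappa(\theta)+o(1))/\rho)$ as the fraction $\rho$ of missed entries tends to zero. It is approached by measuring the predicted entries directly and superposing a weak sketch of the others. The results are asymptotic, and we have not estimated the $o(1)$ term or tested the design numerically. Noisy measurements and the endpoint $\theta=1$ of Proposition 1 are not covered.
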